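# Derandomizing Semidefinite Coloring Algorithms in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karger–Motwani–Sudan coloring algorithm solves a semidefinite program with one constraint per edge and then rounds the solution at random. Known derandomizations treat the rounding and take the solution as given. We make the whole algorithm deterministic in small space.

Fix constants $k\ge3$ and $\epsilon>0$. Using $O(n^{1-3/(k+1)+\epsilon})$ colors, we color all but $\epsilon n$ vertices of an $n$-vertex $k$-colorable graph in space $O(\log^{3/2}n\sqrt{\log\log n})$, and all its vertices in space $O(\log^2n\log\log n)$. The same two bounds, with $\epsilon n$ vectors excepted in the first, hold for solving within additive error $\epsilon$ any feasible system of bounds on the inner products of $n$ unit vectors. The running times are quasi-polynomial. The main tools are a local substitute for the matrix exponential, obtained by averaging over a circle in the complex plane, and a sparse subsystem that can stand in for the whole system over many adaptive iterations.

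**Key words.** derandomization, semidefinite programming, graph coloring, space complexity

**AMS subject classification.** 68Q25

## 1. Introduction

Approximation algorithms in the style of Goemans and Williamson [11] have two stages. A semidefinite program produces vectors, and a random experiment turns them into a discrete solution. Karger, Motwani, and Sudan [15] used this method to color $k$-colorable graphs with $\tilde O(n^{1-3/(k+1)})$ colors. Later polynomial time algorithms use fewer colors; for $k=3$ the exponent is now below $1/5$ [16].

Mahajan and Ramesh [19] derandomized the second stage in polynomial time. They estimated about $O(n^{30})$ for 3-coloring and asked for a more efficient scheme. Engebretsen, Indyk, and O'Donnell [8] gave faster ones. Sivakumar [23] derandomized the rounding using generators for space bounded computation, and Giliberti and Harris [10] improved the parallel derandomization of Max-Cut rounding.

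If memory is the resource to be saved, the first stage is the obstacle. Constant accuracy can be reached by multiplicative weights, as in the work of Klein and Lu [17] and Arora and Kale [3]. Related methods give parallel algorithms for positive semidefinite programs [14, 1]. These methods make at least logarithmically many iterations, each involving matrix computations. Composing them in the standard way costs at least $\log^2n$ space, and matrix exponentials and nested loops add further factors. Coloring is particularly demanding because small error *on average over the edges* is not enough: a small fraction of the edges can carry the whole chromatic number.

**Our contribution.** For fixed $k$ and $\epsilon$, we deterministically color all but $\epsilon n$ vertices of a $k$-colorable graph with $O(n^{1-3/(k+1)+\epsilon})$ colors in space
$$O\big(\log^{3/2}n\sqrt{\log\log n}\big).$$
In particular, an independent set of size $\Omega(n^{3/4-\epsilon})$ in a 3-colorable graph can be found in this space. We know of no earlier algorithm for either task using $o(\log^2n)$ space. Coloring every vertex takes space $O(\log^2n\log\log n)$. Both results follow from a theorem on general systems of inner product constraints (Theorem 3.1).

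These results have limits. They do not reach logarithmic space, the bound below $\log^2n$ needs the exceptional vertices, and the small space implementations take quasi-polynomial time. We do not improve the number of colors.

There are two main ideas. First, we replace the matrix exponential by a product of matrices that each act on disjoint pairs of coordinates. An ordered product need not track the sum of its exponents [28], but averaging over a complex circle repairs this. Sutter, Berta, and Tomamichel [24] used complex interpolation in this way to prove multivariate Golden–Thompson inequalities, and our Lemma 4.1 is a crude relative of their result. For a recent online eigenvector algorithm that also avoids matrix exponentials, see [27]. What we gain is that each entry of the new matrix depends on only a constant number of stored entries.

Second, we run about $\sqrt{\log n}$ iterations at a time on a sparse *pool* of constraints. The danger is that the vectors adapt to the pool and fail elsewhere. We show that a spectral sparsifier prevents this, because the relevant tests are combinations of entrywise products of Gram matrices.

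Several other ingredients are borrowed. The mistake bound follows the analysis of matrix multiplicative updates [25], and the reweighting of constraints follows Clarkson [6]. Grouping iterations into phases is in the spirit of Saks and Zhou [22] and Ghaffari and Uitto [9]. Sparsifying with limited independence follows Bilu and Linial [4] and Doron, Murtagh, Vadhan, and Zuckerman [7].

The paper is organized as follows. Section 2 defines the programs and lists the standard facts we use. Section 3 states the theorems and divides the main proof into five steps, which occupy sections 4–8. Section 9 treats coloring.

## 2. The semidefinite programs

A *system* has variables $1,\dots,n$, also called vertices, and polynomial input length. A constraint $a=(u,v,\sigma,c)$ has $u\ne v$, $\sigma\in\{\pm1\}$, and rational $c\in[-1,1]$. It demands
$$\sigma\langle x_u,x_v\rangle\ge c.$$
We regard $a$ as an arc with tail $u$ and head $v$. The system is *feasible* if some unit vectors satisfy every constraint. Its *degree* is the largest number of constraints containing one vertex.

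An *$\epsilon$-solution on $U$* consists of rational vectors $z_u$, $u\in U$, of polynomial length, such that $|\|z_u\|^2-1|\le\epsilon$, and $\sigma\langle z_u,z_v\rangle\ge c-\epsilon$ for every constraint with both ends in $U$.

**The coloring program.** For a $k$-colorable graph, put the constraint $-\langle x_u,x_v\rangle\ge1/(k-1)$ on each edge. The vertices of a regular simplex show that this system is feasible [15].

**Standard facts.** Space means work space, with read-only input and write-only output.

*Fact 1.* Iterating a space $s\ge\log n$ algorithm $r$ times takes space $O(rs)$ if all intermediate results have polynomial length. A given polynomial size circuit of fan-in two and depth $h$ can be evaluated in space $O(h+\log n)$ [5].

*Fact 2.* Iterated addition, iterated multiplication, and division of integers are in logarithmic space [12]. Multiplying or comparing $w$-bit integers takes circuit depth $O(\log w)$. Adding $D$ of them takes depth $O(\log(Dw))$.

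*Fact 3.* There is a distribution on $N$ bits under which every nonempty parity has bias at most $\beta$, with seed length and evaluation space $O(\log(N/\beta))$ [2]. By Fourier expansion, a function of $w$ of these bits that is bounded by $B$ has expectation within $2^w\beta B$ of its uniform expectation.

*Fact 4.* For each $s$ there is an 8-regular multigraph on $\mathbb Z_s^2$, with neighbors computable in logarithmic space, whose nontrivial normalized eigenvalues are at most $5\sqrt2/8$ in absolute value [13, Theorem 8.2]. In a regular graph with eigenvalue bound $\lambda$, a $J$-step walk from a uniform vertex stays in a set of density $\beta$ with probability at most $(\beta+\lambda)^J$ [13, Theorem 3.6].

## 3. The scheme

**Theorem 3.1.** *Fix $\epsilon>0$. Given a feasible system on $n$ vertices, one can deterministically compute*

1. *an $\epsilon$-solution on a set of at least $(1-\epsilon)n$ vertices, in space $O(\log^{3/2}n\sqrt{\log\log n})$;*
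2. *such a solution in space $O(\log n\cdot\log(\Delta\log n))$, if the degree is $\Delta$;*
3. *an $\epsilon$-solution on all vertices, in space $O(\log^2n\log\log n)$.*

**Theorem 3.2.** *Fix $k\ge3$ and $\epsilon>0$. Given a $k$-colorable graph on $n$ vertices, one can deterministically and properly color, with $O(n^{1-3/(k+1)+\epsilon})$ colors,*

1. *at least $(1-\epsilon)n$ vertices, in space $O(\log^{3/2}n\sqrt{\log\log n})$;*
2. *all vertices, in space $O(\log^2n\log\log n)$.*

Taking a largest color class in part 1 gives an independent set of size $\Omega(n^{3/(k+1)-\epsilon})$.

### 3.1. Preprocessing the constraints

It suffices to obtain error $O(\epsilon)$ with an absolute implied constant. Elsewhere, implied constants may depend on $\epsilon$ and $k$.

Assume that $1/\epsilon\ge10$ is an integer. Round each $c$ down to a multiple of $\epsilon$ and remove duplicates. Feasibility is preserved. Call $(\sigma,c)$ the *type* of a constraint. There are now $\tau=O(1)$ types and $m\le\tau n^2$ constraints, and we may assume $m\ge1$. We also assume that $n$ exceeds a suitable constant, since the remaining systems form a finite set.

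*Notation.* Put
$$L=\lceil\log_2n\rceil,\quad b=\lceil\sqrt{L\log_2L}\,\rceil,\quad \rho=1+\frac{\epsilon}{20},\quad \Lambda=\frac{50}{\epsilon^2},\quad \omega=\frac{\epsilon^2}{8}.$$
The Gram matrix of some exact solution is $X^*$. It is used only in the analysis.

### 3.2. Outline of the procedure

We generate Gram matrices $X_0,\dots,X_{T-1}$, where $T=O(L)$, and output vectors for their average. In each round we correct $X_t$ on a set of disjoint violated constraints. To choose this set, each vertex keeps weights on its outgoing constraints and doubles the weights of those that are violated.

Few corrections are possible in total. Hence the weights at most vertices grow slowly, and so *every* constraint at such a vertex is seldom violated.

### 3.3. Steps required to prove Theorem 3.1

*Step 1.* We define the matrices $X_t$ and show that there are only $O(nL)$ corrections.

*Step 2.* We show how to run a *phase* of consecutive rounds in small space when the corrections come from a sparse pool.

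*Step 3.* We construct a pool that represents the whole system for $b$ rounds.

*Step 4.* We average the matrices and obtain parts 1 and 2.

*Step 5.* We deduce part 3 from part 2.

## 4. Step 1: Bounding the number of corrections

Let $E_{uv}$ denote the matrix units. A *move* is a matrix $K$ that is a sum of *blocks* on disjoint sets of vertices. A block is either a *loop* $\sigma E_{uu}$ or an *edge* $\sigma(E_{uv}+E_{vu})$, with $\sigma=\pm1$. The eigenvalues of $K$ lie in $\{-1,0,1\}$, with spectral projections
$$P_{\pm1}=(K^2\pm K)/2,\qquad P_0=I-K^2.$$
For complex $\zeta\neq0$ put $\zeta^K=\sum_\alpha\zeta^\alpha P_\alpha$.

Given moves $K_0,K_1,\dots$, let $Z_t(\zeta)=\zeta^{K_{t-1}}\cdots\zeta^{K_0}$, with $Z_0=I$. Define real matrices by
$$Z_t(\rho e^{i\theta})=\sum_{|j|\le t}Z_t^{(j)}e^{ij\theta},\qquad X_t^{(l)}=\sum_jZ_t^{(j+l)}\big(Z_t^{(j)}\big)^{\mathsf T},\qquad X_t=X_t^{(0)}.$$
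Thus $X_t$ is the Gram matrix of the concatenated rows of the $Z_t^{(j)}$, and $X_0=I$. With the projections of $K_t$, direct substitution gives
$$Z_{t+1}^{(j)}=\sum_\alpha\rho^\alpha P_\alpha Z_t^{(j-\alpha)},\qquad X_{t+1}^{(l)}=\sum_{\alpha,\beta}\rho^{\alpha+\beta}P_\alpha X_t^{(l-\alpha+\beta)}P_\beta.\tag{4.1}$$

Let $B$ be the vertex set of a block $K_B$ of $K_t$. The coordinate projection onto $B$ commutes with each $P_\alpha$, and $P_\beta P_\alpha=0$ for $\alpha\ne\beta$. Therefore
$$\sum_{u\in B}X_{t+1}(u,u)=\big\langle\rho^{2K_B},X_t[B]\big\rangle,\tag{4.2}$$
where $X_t[B]$ is the principal submatrix and the inner product is entrywise. Vertices in no block keep their diagonal entries.

**Lemma 4.1.** *If $S=K_0+\dots+K_{T-1}$, then $\rho^{2\lambda_{\max}(S)}\le(2T+1)\operatorname{tr}X_T$.*

*Proof.* Let $h(y)=\ln\max_{|\zeta|=e^y}\|Z_T(\zeta)\|$, with the operator norm. Apply Hadamard's three circles theorem to each function $\zeta\mapsto\langle Z_T(\zeta)x,x'\rangle$, where $x,x'$ are unit vectors. It shows that $h$ is a supremum of convex functions, hence convex.

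All factors are unitary on $|\zeta|=1$, so $h(0)=0$. Also $Z_T(e^y)=I+yS+O(y^2)$ as $y\to0$, so $\liminf_{y\downarrow0}h(y)/y\ge\lambda_{\max}(S)$. Convexity now gives $h(\ln\rho)\ge\lambda_{\max}(S)\ln\rho$. Finally, on $|\zeta|=\rho$,
$$\|Z_T(\zeta)\|\le\sum_j\|Z_T^{(j)}\|_F\le\big((2T+1)\operatorname{tr}X_T\big)^{1/2}.\qquad\square$$

Call $K_t$ *admissible* if the following two conditions hold.

- It has a loop at $u$ exactly when $|X_t(u,u)-1|>\epsilon$, and the loop has the sign of $1-X_t(u,u)$.
- Each edge $\sigma(E_{uv}+E_{vu})$ comes from a constraint $(u,v,\sigma,c)$ with $\sigma X_t(u,v)\le c-\epsilon$.

**Lemma 4.2.** *Suppose $K_0,\dots,K_{T-1}$ are admissible and $T\le n$. Then $X_t(u,u)\le5$ for all $u$ and $t\le T$. The total number $M$ of blocks is at most $C_1nL$, where $C_1$ depends only on $\epsilon$.*

*Proof.* The ends of an edge carry no loop, so their diagonal entries are at most $2$. By (4.2), their new entries are at most $4\rho^2\le5$. A loop either decreases an entry or multiplies an entry below $1$ by $\rho^2$. This proves the first claim by induction, and also shows $\operatorname{tr}X_t[B]\le5$ for every block.

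Put $s=\ln\rho\le\epsilon/20$. Admissibility gives $\langle K_B,X_t[B]\rangle\le\langle K_B,X^*[B]\rangle-\epsilon$. Also $\rho^{2K_B}\preceq I+2sK_B+4s^2I$. By (4.2), the block therefore changes the trace by at most
$$2s\langle K_B,X^*[B]\rangle-2s\epsilon+20s^2\le2s\langle K_B,X^*[B]\rangle-s\epsilon.$$
Summing over all blocks gives $\operatorname{tr}X_T-n\le2s\langle S,X^*\rangle-s\epsilon M$. Since $\langle S,X^*\rangle\le n\lambda_{\max}(S)$, Lemma 4.1 yields
$$s\epsilon M\le n+n\ln\big(5n(2T+1)\big).\qquad\square$$

## 5. Step 2: Running a phase on a pool

A *pool* is a multiset $\mathcal P$ of constraints together with a positive integer $D=n^{O(1)}$ such that $|\mathcal P|\le2Dn$.

A vertex is *heavy* if it meets more than $\Lambda D$ arcs of $\mathcal P$. At most $4n/\Lambda$ vertices are heavy. We discard all pool arcs that meet heavy vertices, and write $d(u)$ for the number of remaining arcs with tail $u$. In this section, "pool arc" means a remaining arc.

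Each constraint has a counter $N(a)$, which starts at zero and persists from phase to phase. Each pool arc has a second counter $\nu(a)$, set to zero when the phase starts. Let $Y$ be the least power of two exceeding $C'D^2L^2$, for a sufficiently large constant $C'$.

**One round.** Round $t$ proceeds as follows.

(a) For each vertex $u$ and each pool arc $a$ with tail $u$, put
$$W(u)=1+\frac1D\sum_{a'\text{ from }u}\big(2^{\nu(a')}-1\big),\qquad q(a)=\frac{2^{\nu(a)}}{D\,W(u)},\qquad \pi(a)=\frac1Y\left\lfloor\frac{Yq(a)}{4\Lambda}\right\rfloor,$$
where the sum is over pool arcs.

(b) Call $u$ *overloaded* if the values $\pi(a)$ of the pool arcs meeting it sum to more than $1/4$. Call $u$ *good* if it is neither heavy nor overloaded and $|X_t(u,u)-1|\le\epsilon$.

(c) Call a constraint *violated* if both its ends are good and $\sigma X_t(u,v)\le c-\epsilon$. Call it *badly violated* if, in addition, $\sigma X_t(u,v)\le c-2\epsilon$.

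(d) Using a hash function $R:\mathcal P\to\{0,\dots,Y-1\}$, *propose* each violated pool arc with $R(a)<Y\pi(a)$. *Select* the proposed arcs that share no end with another proposed arc. (This rule is in the style of Luby [18].) The selected arcs and the required loops form an admissible move $K_t$.

(e) Increase $\nu(a)$ by one for each violated pool arc. Increase $N(a)$ by one for each badly violated constraint, whether or not it is in the pool. Apply (4.1).

Let $\mu_t$ be the number of selected arcs, and let $Q_t$ be the sum of $q(a)$ over violated pool arcs.

The values $q(a)$ with tail $u$ sum to at most $1+d(u)/D$. Hence $\sum_aq(a)\le3n$, and at most $6n/\Lambda$ vertices are overloaded. A round multiplies $W(u)$ by $1+\sum q(a)$, the sum being over violated pool arcs from $u$. So, at the end of a phase,
$$\sum_u\ln W(u)\le\sum_{t\text{ in the phase}}Q_t.\tag{5.1}$$

**Lemma 5.1.** *Suppose the total number of rounds is $O(L)$. A phase of $h$ rounds can be executed in space $O(L+h\log(DL))$ so that, in every round,*
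$$Q_t\le8\Lambda\mu_t+12\Lambda n/L.\tag{5.2}$$

*Proof.* We first specify $R$. Read the $O(L)$-bit name of a pool arc $a$ as the coefficients of a polynomial $f_a$ over the field $\mathbb F_Y$. For a seed $(x,y,z)\in\mathbb F_Y^3$, let $R(a)=yf_a(x)+z$. The seed has $O(\log(DL))$ bits.

For a uniform seed, $R(a)$ is uniform. Given $x$, the values $R(a)$ and $R(a')$ are independent unless $f_a(x)=f_{a'}(x)$, which has probability $O(L/Y)$ for $a\ne a'$. A violated pool arc $a$ meets at most $2\Lambda D$ other pool arcs, and their $\pi$-values sum to at most $1/2$. So $a$ is selected with probability at least $\pi(a)/2-O(DL/Y)$. By the choice of $Y$, some seed gives
$$\mu_t\ge\frac12\sum_{a\text{ violated}}\pi(a)-\frac nL.\tag{5.3}$$
The sum here is at least $Q_t/(4\Lambda)-n/L$. Thus (5.3) implies (5.2).

We now bound the space. The state consists of the matrices $X_t^{(l)}$, all $Z_{t'}^{(j)}$ with $t'\le t$, the counters, and the number of rounds in which each vertex was not good. Matrix entries are at most $5$ in absolute value by Lemma 4.2 and Cauchy–Schwarz. By (4.1), they have a common denominator of $O(L)$ bits. All numbers can therefore be stored exactly in $O(L)$ bits, and the state has polynomial length.

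For a fixed pool and seed, one round is computed by a polynomial size circuit of depth $O(\log(DL))$, constructible in logarithmic space. Indeed:

- Parts (a)–(d) use a constant number of layers of arithmetic on $O(L)$-bit numbers and of sums or disjunctions over $O(D)$ pool arcs. The floor in (a) is found by trying all $Y$ candidates in parallel. The hash values are constants of the circuit.
- In (4.1), an entry indexed by $(u,v)$ depends only on entries indexed by $u$ or its partner in $K_t$, and by $v$ or its partner. Each partner is one of at most $\Lambda D$ pool neighbors. Choosing the required entries takes depth $O(\log(DL))$.
- The update of $N(a)$ depends on one entry of $X_t$ and on whether the two ends are good.

For a sequence of $h$ seeds, the phase is thus a circuit of depth $O(h\log(DL))$. By Fact 1, any of its gates can be evaluated in the claimed space, and (5.3) can then be tested. Enumerate the seed sequences and use the first one that satisfies (5.3) in all rounds. Such a sequence exists, since the seeds can be chosen one round at a time. $\square$

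## 6. Step 3: Choosing the pools

A *test* assigns to each constraint $a$ two vectors $f_a,g_a$ of norm at most one, in a common Euclidean space of any dimension. The vector $f_a$ may depend only on the tail and type of $a$, and $g_a$ only on its head and type.

**Lemma 6.1.** *Fix $A\ge1$. Given nonnegative rational weights with $\sum_ap(a)\le n$, one can compute in space $O(L\log L)$ a pool with $D=2^{O(b)}$ such that every test satisfies*
$$\Big|\sum_ap(a)\langle f_a,g_a\rangle-\frac1D\sum_{a\in\mathcal P}\langle f_a,g_a\rangle\Big|\le2^{-Ab}n.$$

The proof is in Appendix 1. The inequality holds for all tests at once, including tests that depend on the pool.

For a vertex $u$ with outgoing constraints, put $\Phi(u)=\sum_{a\text{ from }u}2^{N(a)}$. Sums involving $\Phi$ range over these vertices. At the start of a phase we apply Lemma 6.1 to $p(a)=2^{N(a)}/\Phi(u)$, where $u$ is the tail of $a$. We then run $b$ rounds. Primes denote values at the end of the phase.

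**Lemma 6.2.** *If $A$ is a sufficiently large constant, then*
$$\sum_u\ln\frac{\Phi'(u)}{\Phi(u)}\le\sum_{t\text{ in the phase}}Q_t+\omega bn+3n.$$

*Proof.* For each type $(\sigma,c)$, Weierstrass's theorem gives a polynomial $\varphi$ such that, on $[-2,2]$,
$$0\le\varphi\le1+\omega,\qquad \varphi(y)\ge1\text{ if }\sigma y\le c-2\epsilon,\qquad \varphi(y)\le\omega\text{ if }\sigma y\ge c-\epsilon.$$
Let $\gamma_t(u)$ indicate that $u$ is good in round $t$. For a constraint $a$ from $u$ to $v$, define
$$F(a)=\prod_{t\text{ in the phase}}\Big(1+\gamma_t(u)\gamma_t(v)\,\varphi\big(X_t(u,v)\big)\Big)-1.$$
If both ends are good, then $|X_t(u,v)|\le2$. Consequently $F(a)\ge2^{N'(a)-N(a)}-1\ge0$ for every constraint. For a remaining pool arc, $F(a)\le(1+\omega)^b2^{\nu'(a)}-1$. For a discarded one, $F(a)=0$. Put
$$\Psi(u)=\sum_{a\text{ from }u}p(a)F(a),\qquad \widehat\Psi(u)=\frac1D\sum_{a\in\mathcal P\text{ from }u}F(a).$$

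We claim that
$$\sum_u|\Psi(u)-\widehat\Psi(u)|\le n.\tag{6.1}$$
Each $X_t(u,v)$ is an inner product of vectors of norm at most $\sqrt5$, and a product of inner products is an inner product of tensor products. Expand $F$, treating one type at a time and using zero vectors on the other types. This writes $F(a)$ as a linear combination of expressions $\langle f_a,g_a\rangle$ arising from tests. The absolute values of the coefficients sum to at most $C^b$, where $C$ depends only on $\epsilon$.

Multiplying each $f_a$ by the sign of $\Psi-\widehat\Psi$ at the tail of $a$ gives another test. By Lemma 6.1, the left side of (6.1) is therefore at most $C^b2^{-Ab}n$. This proves the claim for $A\ge\log_2C$.

Now $\Phi'(u)/\Phi(u)\le1+\Psi(u)$, so
$$\ln\frac{\Phi'(u)}{\Phi(u)}\le\ln\big(1+\widehat\Psi(u)\big)+|\Psi(u)-\widehat\Psi(u)|.$$
Moreover,
$$1+\widehat\Psi(u)\le(1+\omega)^b\Big(W'(u)+\frac{d(u)}D\Big)\le(1+\omega)^b\,W'(u)\Big(1+\frac{d(u)}D\Big).$$
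Take logarithms and sum over $u$, using (5.1), (6.1), and $\sum_ud(u)\le2Dn$. $\square$

## 7. Step 4: Averaging the matrices

We prove parts 1 and 2 of Theorem 3.1. Let $T$ be the least multiple of $b$ with
$$\epsilon^2T/16\ge\max\{3,\,8\Lambda C_1\}\,L.$$
Then $T=O(L)$. For large $n$, Lemma 4.2 and (5.2) give
$$\sum_tQ_t\le8\Lambda C_1nL+12\Lambda nT/L\le\epsilon^2Tn/8.\tag{7.1}$$
Let $N^*(u)$ be the largest final value of $N(a)$ among constraints with tail $u$, or zero if there are none.

**The general case.** Run $T/b$ phases as in section 6. By Lemmas 5.1 and 6.1, each takes space $O(L\log L+b^2)$. By Fact 1, the total space is
$$O\big((L/b)(L\log L+b^2)\big)=O\big(L^{3/2}\sqrt{\log L}\big).$$
Initially $\ln\Phi(u)\le\ln m\le3L$, and finally $\Phi(u)\ge2^{N^*(u)}$. Summing Lemma 6.2 over the phases gives
$$(\ln2)\sum_uN^*(u)\le3nL+\sum_tQ_t+\omega Tn+\frac{3nT}b\le\frac38\epsilon^2Tn.\tag{7.2}$$

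**The case of degree $\Delta$.** Run a single phase of $T$ rounds, with all constraints in the pool and $D=\Delta$. No vertex is heavy. Lemma 5.1 gives space $O(L\log(\Delta L))$. For a constraint $a$ with tail $u$ we have $2^{N(a)}\le2^{\nu(a)}\le DW(u)$. Since $\ln D\le\ln m\le3L$, inequalities (5.1) and (7.1) again show that the left side of (7.2) is at most $\frac38\epsilon^2Tn$.

**The output.** Let $G(u)$ be the number of rounds in which $u$ is not good. A vertex that is not good is heavy, is overloaded, or carries a loop. Hence
$$\sum_uG(u)\le10Tn/\Lambda+M\le\tfrac25\epsilon^2Tn.$$
Together with (7.2), this gives $\sum_u(N^*(u)+G(u))\le\epsilon^2Tn$. The set
$$U=\{u:\ N^*(u)+G(u)\le\epsilon T\}$$
therefore has at least $(1-\epsilon)n$ elements.

Let $\bar X=\frac1T\sum_{t<T}X_t$. To obtain rational vectors with this Gram matrix, concatenate the $u$th rows of all $Z_t^{(j)}$, $t<T$, repeat every coordinate $T$ times, and divide by $T$.

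For $u\in U$, the entry $X_t(u,u)$ is within $\epsilon$ of $1$ in all but $\epsilon T$ rounds, and it always lies in $[0,5]$. Thus $|\bar X(u,u)-1|\le5\epsilon$.

Consider a constraint with both ends in $U$. In all but $2\epsilon T$ rounds, both ends are good and the constraint is not badly violated, so $\sigma X_t(u,v)>c-2\epsilon$. In the other rounds $\sigma X_t(u,v)\ge-5\ge c-6$. Thus $\sigma\bar X(u,v)\ge c-14\epsilon$. Parts 1 and 2 follow. $\square$

## 8. Step 5: Satisfying every constraint

We first pass to bounded degree, using the expander replacement of Papadimitriou and Yannakakis [20].

**Lemma 8.1.** *Given a feasible system and a rational probability distribution $w$ on its constraints, one can compute in space $O(L\log L)$ rational vectors with $\|y_u\|^2\le1+\epsilon$ for all $u$, such that the constraints with $\sigma\langle y_u,y_v\rangle<c-\epsilon$ have total weight at most $\epsilon$.*

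*Proof.* Make $\lceil mw(a)\rceil$ copies of each constraint $a$, and give each copy two new variables as its ends. The ends that stand for $u$ form the *cloud* of $u$. Pad each nonempty cloud with further variables until its size is a square. There are $n'\le16m$ variables in all.

On each cloud place the graph of Fact 4, with the constraint $\langle x,x'\rangle\ge1$ on every nonloop edge. The new system is feasible and has degree at most $9$.

Apply part 2 of Theorem 3.1 with a small constant $\delta$, and set the exceptional vectors to zero. Let $y_u$ be the average of the vectors in the cloud of $u$, or zero if the cloud is empty. Then $\|y_u\|^2\le1+\delta$.

An expander edge has squared length at most $4\delta$ unless it meets an exceptional variable. At most $8\delta n'$ edges do so, and these have squared length at most $2$. By the spectral gap, the squared distances of all vectors from their cloud averages sum to $O(\delta n')$. So all but $O(\sqrt\delta\,n')$ variables are nonexceptional and within distance $\delta^{1/4}$ of their cloud average.

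If some copy of $a$ has two such ends, then $\sigma\langle y_u,y_v\rangle\ge c-O(\delta^{1/4})$. The other constraints have total weight $O(\sqrt\delta\,n'/m)=O(\sqrt\delta)$. The implied constants here are absolute, so a small enough $\delta$ proves the lemma. $\square$

To prove part 3, start with weight one on every constraint. Repeat $T'=\lceil2\epsilon^{-1}\log_2(2m)\rceil$ times: apply Lemma 8.1 to the normalized weights, and double the weights of the constraints that fail. This takes space $O(L^2\log L)$.

The final total weight is at most $m(1+\epsilon)^{T'}$. Each constraint therefore fails at most $\log_2m+\epsilon T'/\ln2\le2\epsilon T'$ times. Combine the $T'$ solutions as in section 7, so that their Gram matrices are averaged. Every constraint then holds with error at most $7\epsilon$, and all squared norms are at most $1+\epsilon$.

Finally, give each vector a private coordinate, equal to the least nonnegative multiple of $\epsilon$ that makes its squared norm at least $1$. Inner products between distinct vectors are unchanged, and squared norms lie in $[1,1+3\epsilon]$. This completes the proof of Theorem 3.1. $\square$

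## 9. Derandomizing the coloring algorithm

We use the random centers of [15], but only constantly many at a time, and we amplify along an expander walk.

**Lemma 9.1.** *Fix $k\ge3$ and a small rational $\gamma>0$. There is $\delta>0$ with the following property. Given a graph on at most $n$ vertices with maximum degree at most $\theta$, where $1\le\theta\le n$, and a $\delta$-solution of its coloring program on all vertices, one can color it with $O(\theta^{1-2/k}n^\gamma)$ colors in space $O(L)$.*

*Proof.* Put $\kappa=k/(k-2)$ and fix a small rational $\eta>0$. We first find a constant $r$ and a random map $H$ from vertices to $\{1,\dots,r\}$, with an $O(L)$-bit seed, such that each edge satisfies
$$\Pr[H(u)=H(v)]\le\beta/2,\qquad\text{where }\beta=r^{-(1-\eta)\kappa}.\tag{9.1}$$

Take $d$ independent sign vectors $s_i$, each with 4-wise independent coordinates, where $d$ is a constant square. Replace $z_u$ by $x_u=d^{-1/2}(\langle s_i,z_u\rangle)_{i\le d}$. This projection preserves squared norms in expectation, with variance $O(1/d)$ for bounded vectors. For a given edge, Chebyshev's inequality shows that, except with probability $O(1/(d\delta^2))$,
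$$\|x_u\|^2,\ \|x_v\|^2\in[1-2\delta,1+2\delta],\qquad \|x_u+x_v\|^2\le\frac{2(k-2)}{k-1}+5\delta.$$
Assume these bounds hold.

Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^d$. Using a constant number of fair bits, we can generate rational vectors $g_i'$ coupled to them so that all $\|g_i-g_i'\|\le1$, except with arbitrarily small constant probability. Let $H(u)$ be the least index maximizing $\langle g_i',x_u\rangle$.

Put $y=\sqrt{2(1-4\delta)\ln r}$. For large $r$, the Gaussian tail estimate gives $\Pr[\langle g_i,x_u\rangle\ge y]\ge r^{-1+\delta}$. Hence $\max_i\langle g_i,x_u\rangle\ge y$ except with probability $\exp(-r^\delta)$, and likewise for $v$. If none of the exceptional events occurs and $H(u)=H(v)=i$, then $\langle g_i,x_u+x_v\rangle\ge2y-6$. The probability that this holds for some $i$ is at most
$$r\exp\Big(-\frac{(2y-6)^2}{2\|x_u+x_v\|^2}\Big)\le r^{-\kappa+O(\delta)+o(1)}\qquad(r\to\infty).$$
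Choose $\delta$ small, then $r$ large, then $d$ large, and finally the precision of the $g_i'$. This gives (9.1).

Next take a constant power of the graph of Fact 4 on the set of seeds, with eigenvalue bound $\beta/2$. Let $J=O(L)$ be least with $\beta^J\le n^{-\gamma/2}/\theta$. Label each vertex by its $J+1$ values of $H$ along a random $J$-step walk. The walk has an $O(L)$-bit description. For small $\eta$, the number of labels is
$$r^{J+1}=O\big((\theta n^{\gamma/2})^{1/((1-\eta)\kappa)}\big)=O(\theta^{1-2/k}n^\gamma).$$

By Fact 4, a given vertex shares its label with a neighbor with probability at most $n^{-\gamma/2}$. Make $\lceil4/\gamma\rceil$ independent trials. With positive probability, every vertex has a trial in which no neighbor shares its label. Find such a choice by enumerating the $O(L)$ random bits. Color each vertex by its first successful trial and its label in that trial. This coloring is proper. $\square$

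*Proof of Theorem 3.2.* We follow Wigderson's reduction [26] and induct on $k$. For $k=2$, two colors can be found in logarithmic space by applying Reingold's connectivity algorithm [21] to the bipartite double cover.

Let $k\ge3$, put $\theta=\lceil n^{k/(k+1)}\rceil$, and take a small constant $\gamma\le\epsilon/2$. Consider first the subgraph induced by the vertices of degree less than $\theta$. Apply Theorem 3.1 with accuracy $\min\{\delta,\epsilon\}$, and then apply Lemma 9.1 to the vertices that receive vectors. This uses $O(n^{(k-2)/(k+1)+\gamma})$ colors.

For the other vertices, sample a set of vertices pairwise independently with probability between $n^\gamma/\theta$ and $2n^\gamma/\theta$. By Chebyshev's inequality, the sample misses a given neighborhood of size at least $\theta$ with probability at most $n^{-\gamma}$. With positive probability, the union of $\lceil2/\gamma\rceil$ independent samples has size $O(n^{1+\gamma}/\theta)$ and meets all these neighborhoods. Find such a union by enumerating its $O(L)$-bit seed.

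Assign each vertex of degree at least $\theta$ to its first neighbor in this union. Split the resulting classes into pieces of size at most $\theta$. There are $O(n^{1+\gamma}/\theta)$ pieces. Each lies in a neighborhood and is therefore $(k-1)$-colorable. By induction, color each piece with $O(\theta^{1-3/k+\gamma})$ fresh colors. The total for the pieces is
$$O\big(n^{1+2\gamma}\theta^{-3/k}\big)=O\big(n^{1-3/(k+1)+2\gamma}\big).$$

The recursion has constant depth, and different pieces reuse the same space. For part 2 we use Theorem 3.1(3) throughout. For part 1 we use Theorem 3.1(1). In that case the subproblems partition the vertices and each leaves at most an $\epsilon$ fraction of its own vertices uncolored, so at most $\epsilon n$ remain in all. $\square$

## 10. Conclusions

The exponent $3/2$ balances two costs: a phase of $b$ rounds needs about $b^2$ bits, and renewing the pool needs about $\log n$ bits. We do not know whether logarithmic space suffices, or whether all vertices can be colored within the same color bound in $o(\log^2n)$ space.

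Lemma 6.2 uses the fact that each constraint involves two vectors. Extending Theorem 3.1(1) to constraints on three or more vectors, as arise in hypergraph coloring, appears to need a different kind of pool.

## Appendix 1. Proof of Lemma 6.1

Start with a power of two $D=n^{O(1)}$ exceeding $m2^{9Ab}$, and take $\lfloor Dp(a)\rfloor$ copies of each constraint. The error on any test is at most $2^{-9Ab}$.

As long as $D=2^j>2^{9Ab}$, we perform a *stage*. Put $r=2^{\lfloor j/4\rfloor}$. A stage replaces $\mathcal P$ by a submultiset and $D$ by $D/r$. We show below that, if $|\mathcal P|\le2Dn$, it can be done in space $O(L)$ with additional error at most $(2+\tau)nD^{-1/8}$ on every test.

This suffices. The exponent $j$ falls by a constant factor in each stage, so there are $O(\log L)$ stages and the total space is $O(L\log L)$. The total error is $O(n\log L)\,2^{-9Ab/8}\le2^{-Ab}n$. Applying the error bound to the constant test $f_a=g_a=1$ shows inductively that $|\mathcal P|\le2Dn$ throughout.

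**One stage.** For each tail and type, divide the corresponding arcs into groups of size $D$, with at most one smaller group. Do the same for each head and type. Form a bipartite multigraph whose nodes are these groups and whose edges are the arcs. It has maximum degree at most $D$ and at most $(2+\tau)n$ nodes on each side. Let $n_0$ be its total number of nodes.

Keep an arc if a block of $\log_2r$ bits assigned to it is zero. Put $\xi_a=r-1$ if $a$ is kept and $\xi_a=-1$ otherwise. Let $\Xi$ be the symmetric matrix whose entry at a pair of nodes is the sum of $\xi_a$ over the arcs joining them. In any test, $f_a$ is constant on each left node and $g_a$ is constant on each right node. So the additional error is
$$\frac1D\Big|\sum_a\xi_a\langle f_a,g_a\rangle\Big|\le\frac{(2+\tau)n}{D}\,\|\Xi\|.$$
It remains to achieve $\|\Xi\|\le D^{7/8}$.

Let $\ell=\lceil16\log_2(2n_0)/j\rceil$, so that $\ell j=O(L)$. Expand $\operatorname{tr}\Xi^{2\ell}$ as a sum over closed walks. For uniform bits, a walk that uses some arc exactly once contributes zero in expectation. Every other walk uses at most $\ell$ distinct arcs.

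To specify such a walk, give its start and the steps at which an arc is first used. Then give each new arc in at most $D$ ways and each repeated arc in at most $\ell$ ways. There are thus at most $n_02^{2\ell}D^\ell\ell^{2\ell}$ such walks, and each contributes at most $r^{2\ell}$. Hence
$$\mathbb E\operatorname{tr}\Xi^{2\ell}\le n_0\big(2\ell r\sqrt D\big)^{2\ell}.$$

In all there are at most $n_0D^{2\ell}=n^{O(1)}$ walks. The contribution of each depends on $O(L)$ bits and is bounded by $r^{2\ell}=n^{O(1)}$. By Fact 3, using a suitable small bias distribution with an $O(L)$-bit seed changes the expected trace by at most one. Some seed therefore satisfies
$$\operatorname{tr}\Xi^{2\ell}\le2n_0\big(2\ell r\sqrt D\big)^{2\ell}.$$

We can find such a seed in space $O(L)$, because a walk is described by its start and $2\ell j=O(L)$ further bits, so the trace can be computed by enumeration. For this seed,
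$$\|\Xi\|\le(2n_0)^{1/(2\ell)}\cdot2\ell r\sqrt D\le D^{1/32}\cdot2\ell\cdot D^{3/4}\le D^{7/8}.$$
The last inequality holds for large $n$ because $\ell=O(L)$ and $D>2^b$. $\square$
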